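# Escaping Saddle Points without Hessian Continuity in Compressed Nonconvex Nonsmooth Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a connected graph minimize an average of nonconvex $L$-smooth functions on $\mathbb R^n$ plus a convex nonsmooth term held by one agent. They exchange only vectors produced by a deterministic contractive compressor. Chen et al. (2021) reach an $\epsilon$-stationary point of this problem in $O(1/\epsilon^2)$ rounds, but that point may be a strict saddle. For the same class of problems, we give a randomized algorithm on a spanning tree that also achieves a second-order condition with high probability: some average of Hessians of the Moreau envelope, taken within distance $r$ of the output, has no eigenvalue below $-\eta$. Only gradients and proximal steps are used, and no continuity of any Hessian is assumed. For $\epsilon\le Lr$ and $\eta\le L$, the second-order condition adds $\tilde O(r^{-2}\eta^{-8})$ rounds, with polylogarithmic dependence on $n$. Hence $r$ and $\eta$ can tend to zero with $\epsilon$ while the total stays $O(1/\epsilon^2)$.

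## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n}\ \Psi(x)=F(x)+h(x),\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where agent $i$ holds the smooth function $f_i$ and agent 1 also holds the convex function $h$. Theorem 1 of Chen et al. (2021) shows that a primal-dual method with compressed messages finds a $B/\sqrt T$-solution within $T$ iterations, for a problem-dependent constant $B$.

The exponent in this rate is optimal for gradient methods in high dimension (Carmon et al., 2020). The conclusion, however, is only first order. For example, with $f_i(x)=\cos x_1$ and $h(x)=|x_2|$, the origin is an exact solution in that sense, although $\Psi$ has negative curvature along the first coordinate there.

Standard saddle-escaping results need a Lipschitz Hessian, which problem (1) does not provide. The analysis of Chen et al. does use a function with a Lipschitz gradient, namely the Moreau envelope $M$ of $\Psi$. Its Hessian exists almost everywhere but may be discontinuous, so we impose a second-order condition on its local averages.

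Our contributions are as follows.

- **A stronger conclusion for the same problem class.** With high probability, our output is first-order stationary, and an average of Hessians of $M$ near it is almost positive semidefinite. Every local minimizer satisfies this condition. As the tolerances vanish, it excludes every strict saddle near which $M$ is $C^2$.
- **The same rate.** The second-order condition has an additive cost. Its tolerances can tend to zero while that cost remains $o(1/\epsilon^2)$.
- **Polylogarithmic dependence on the dimension.** The main tool is a curvature test for an arbitrary function with a Lipschitz gradient (Lemma 9). For fixed tolerances it uses $O(\ln^6(10n))$ inexact gradients. To our knowledge such a bound is new even without a network or compression.

The algorithm is not the primal-dual iteration of Chen et al. It is randomized, and agent 1 directs it along a spanning tree. We do not claim that the network factor or the power of $\eta$ is optimal.

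## 2 RELATED WORK

**Compressed decentralized optimization.** Later work improved the dependence on the network and on the data (Zhao et al., 2022; Islamov et al., 2024; Tyurin, 2026). Other work treats stochastic composite or nonsmooth problems (Yan et al., 2023; Zhang et al., 2026). These guarantees are first order. Our communication step combines two known devices: compression of differences (Koloskova et al., 2019; Chen et al., 2021) and repeated compression of a residual (Huang et al., 2022).

**Escaping saddle points.** Perturbed gradient descent has polylogarithmic dimension dependence when the Hessian is Lipschitz (Jin et al., 2017). Under that assumption and with $h=0$, there are decentralized versions (Xian and Huang, 2023) and compressed versions with a server (Avdiukhin and Yaroslavtsev, 2021; Chen et al., 2024). The closest nonsmooth result is that of Davis et al. (2022). It is centralized and assumes that the Moreau envelope has a Lipschitz Hessian near points with small gradient. Where such assumptions hold, these approaches give better dependence on $\eta$ than ours.

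**Averaged derivatives.** Our condition is the second-order analogue of the stationarity notion of Goldstein (1977), built on the generalized Hessian of Hiriart-Urruty et al. (1984). The first-order notion admits dimension-free algorithms (Zhang et al., 2020; Cutkosky et al., 2023), also over networks (Wan et al., 2026). For the second-order notion, smoothing over a ball of radius $r$ gives a Hessian with Lipschitz constant of order $L\sqrt n/r$, and hence bounds polynomial in $n$. We recall a centralized result of this kind by Guan and So, and we do not claim the notion itself as new.

**Techniques.** Our test uses the matrix multiplicative weights potential (Tsuda et al., 2005; Arora and Kale, 2007). It samples directions by a stochastic power iteration with gradient differences, as in Allen-Zhu and Li (2018). The use of an online learner to certify an averaged derivative follows Cutkosky et al. (2023). The new step is to compare the *Jacobian* of the sampler with a matrix exponential. Gaussian integration by parts then relates function values to discontinuous Hessians, with no loss in the dimension.

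## 3 PROBLEM AND ALGORITHM

### 3.1 Assumptions

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^n$. The function $h$ is proper, closed and convex, and agent 1 can evaluate its proximal map. The agents share a point $x^0$ with $\Psi(x^0)-\inf\Psi\le\Delta<\infty$.

**Assumption 2.** The graph is undirected and connected, with $N\ge2$ agents and diameter $D$. In one round, each agent may send one vector $C(v)$ to its neighbors. The deterministic map $C$ satisfies $\|C(v)-v\|\le(1-\delta)\|v\|$ for all $v$, where $\delta\in(0,1]$.

All agents know $N$, $D$ and $\delta$. Agent 1 also knows $L$ and a number $G\ge\frac1N\sum_i\|\nabla f_i(x^0)\|$, which enters our bound only through a logarithm. We fix a breadth-first tree rooted at agent 1. Building it and announcing termination take $O(D)$ rounds of short control messages.

Define

$$\Psi_z(x)=\Psi(x)+L\|x-z\|^2,\qquad M(z)=\min_x\Psi_z(x),\qquad P(z)=\arg\min_x\Psi_z(x).$$

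For a function $U$ with a Lipschitz gradient, let $\mathcal H_r(U;x)$ be the closed convex hull of the matrices $\nabla^2U(y)$, over all $y$ with $\|y-x\|\le r$ at which $\nabla U$ is differentiable.

**Definition 1.** A point $x$ is *$(\epsilon,r,\eta)$-stationary* if

$$\operatorname{dist}(0,\partial\Psi(x))\le\epsilon\qquad\text{and}\qquad H\succeq-\eta I\ \text{ for some }H\in\mathcal H_r(M;x).$$

### 3.2 Parameters

Fix $r>0$, $0<\epsilon\le Lr$, $0<\eta\le L$, and a failure probability $p\in(0,1)$. Let

$$\tau=\left\lceil \frac L\eta\ln(10n)\right\rceil,\quad \beta=\frac1{500\tau},\quad J=10^4\tau^2,\quad m=(3500\tau^2)^2,\quad\gamma=\frac\tau m,$$

$$\bar Z=\frac1{64\ln(16J)},\quad \rho=\sqrt{\frac{\bar Z}{10n}},\quad\zeta=\beta\bar Z,\quad\sigma=\sqrt{\frac\zeta n},$$

$$\alpha=\frac{\sigma\gamma^2e^{-5\tau}}{2n},\qquad\omega=\frac{\alpha\beta\zeta e^{-\tau}}{2\tau n},\qquad\theta=\omega Lr.$$

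We have not optimized the numerical constants. Since $\tau\ge3$ and $n\le e^\tau$,

$$\gamma\sqrt m=\beta/7,\qquad 1/\zeta=O(\tau\ln\tau),\qquad\ln(1/\omega)=O(\tau).\tag{2}$$

### 3.3 Algorithm

Let $q=\lceil\delta^{-1}\ln(600N)\rceil$. To transmit $v$, an agent sends $c_l=C(v-\sum_{l'<l}c_{l'})$ for $l=1,\dots,q$. The sum $Q(v)=\sum_lc_l$ then satisfies

$$\|Q(v)-v\|\le\frac{\|v\|}{600N}.\tag{3}$$

Each agent $i\ne1$ has a parent $\pi(i)$, and both store vectors $\hat x_i$ and $\hat g_i$. Initially $\hat x_i=x^0$ for all $i$ and $\hat g_i=0$. Agent 1 stores a gradient estimate $g$ and an error bound $E$, with $E=G$ initially.

**Algorithm 1: Sweep$(x)$.**

1. Agent 1 sets $E\leftarrow(E+L\|x-\hat x_1\|)/100$, and then $\hat x_1\leftarrow x$.
2. From the root to the leaves, set $\hat x_i\leftarrow\hat x_i+Q(\hat x_{\pi(i)}-\hat x_i)$.
3. From the leaves to the root, set $\hat g_i\leftarrow\hat g_i+Q\big(\frac1N\nabla f_i(\hat x_i)+\sum_{\pi(j)=i}\hat g_j-\hat g_i\big)$.
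4. Agent 1 sets $g=\frac1N\nabla f_1(x)+\sum_{\pi(j)=1}\hat g_j$.

Siblings always have equal copies $\hat x_i$, so their parent sends them the same messages. A sweep therefore takes at most $2Dq$ rounds and one gradient per agent. All remaining computation takes place at agent 1.

**Algorithm 2: Prox$(z)$.** Start from $x=\hat x_1$. Repeat the following steps until $c\le\theta$, and then return $x$.

1. Compute $x^+=\operatorname{prox}_{h/(3L)}\big(x-\frac{g+2L(x-z)}{3L}\big)$ and $c=E+2L\|x^+-x\|$.
2. Call Sweep$(x^+)$ and set $x\leftarrow x^+$.

The next routine acts on a function $U$ with a 1-Lipschitz gradient. It uses an oracle $\tilde\nabla U$ whose errors are arbitrary but have norm at most $\omega$.

**Algorithm 3: Test.** For stages $j=0,\dots,J-1$, with $y_1,\dots,y_j$ already stored:

1. Draw $\xi\sim N(0,I_n)$. Abort if $\|\xi\|^2>20Jn$.
2. For $t=1,\dots,m$, independently draw $I_t$ uniformly from $\{1,\dots,J\}$ and $u_t$ uniformly from $[-\sigma,\sigma]^n$.
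3. Let $\tilde\Phi(v_0)=v_m$, where $v_t=v_{t-1}$ if $I_t>j$, and otherwise
$$v_t=v_{t-1}-\frac\gamma\alpha\Big(\tilde\nabla U(y_{I_t}+u_t+\alpha v_{t-1})-\tilde\nabla U(y_{I_t}+u_t)\Big).\tag{4}$$
Compute $\tilde w=\frac\rho2(\tilde\Phi(\xi)-\tilde\Phi(-\xi))$, using the same $(I_t,u_t)$ in both runs. Abort if $\|\tilde w\|>1/2$.
4. Let $\ell=\lceil1/\zeta\rceil$. For $v=\pm\tilde w$, return $v$ if $\frac1\ell\sum_{l=0}^{\ell-1}\langle\tilde\nabla U(lv/\ell),v\rangle\le-2\zeta$.
5. Draw $s$ uniformly from $[0,1]$ and store $y_{j+1}=\sqrt s\,\tilde w$.

If the test aborts or exhausts its stages, it returns nothing.

**Algorithm 4: Main algorithm.** Repeat Sweep$(x^0)$, at least once, until $E\le\min\{\epsilon,\theta\}$. Then, for epochs $k=1,2,\dots$:

1. Start from $x=\hat x_1$. Compute $x^+=\operatorname{prox}_{h/(2L)}(x-g/(2L))$ and $c=E+3L\|x^+-x\|$, call Sweep$(x^+)$, and set $x\leftarrow x^+$. Repeat until $c\le\epsilon$, and call the result $x^k$.
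2. Run Test on $U(y)=M(x^k+ry)/(2Lr^2)$ until it returns a point, at most $\lceil\log_2(2k^2/p)\rceil$ times. Answer a query $y$ by $(z-\mathrm{Prox}(z))/r$, where $z=x^k+ry$.
3. If a point $y$ was returned, call Prox$(x^k+ry)$ and begin the next epoch. Otherwise repeat Sweep$(x^k)$, at least once, until $E\le\epsilon/N^2$, and output $x^k$.

## 4 MAIN RESULT

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le Lr$, $0<\eta\le L$ and $p\in(0,1)$. Let*

$$\tau=\left\lceil\frac L\eta\ln(10n)\right\rceil,\qquad K=2+\frac{\Delta\,\tau\ln\tau}{Lr^2}.$$

*Algorithm 4 always terminates within*

$$O\left(\frac{D\ln N}{\delta}\left[\frac{L\Delta}{\epsilon^2}+K\tau^7\ln\frac Kp+\ln\frac{N(G+Lr)}{\epsilon}\right]\right)\tag{5}$$

*rounds, where the hidden constant is universal. Its output $x$ always satisfies*

$$\operatorname{dist}(0,\partial\Psi(x))\le\epsilon,\qquad\max_i\|\hat x_i-x\|\le\frac{\epsilon}{LN^2}.$$

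*With probability at least $1-p$, the point $x$ is $(\epsilon,r,\eta)$-stationary. The number of gradients per agent and the number of proximal steps are at most a constant times the bracket in (5).*

**Corollary 1.** *Fix the problem, the network, the compressor and $x^0$. Take $r=\epsilon^{1/2}$, $\eta=\epsilon^{1/9}$ and $p=\epsilon$. As $\epsilon\to0$, Algorithm 4 finds an $(\epsilon,\epsilon^{1/2},\epsilon^{1/9})$-stationary point with probability at least $1-\epsilon$ in*

$$O\left(\frac{D\ln N}{\delta}\cdot\frac{L\Delta+o(1)}{\epsilon^2}\right)$$

*rounds.*

**Remark 1.** The final copies $(\hat x_1,\dots,\hat x_N)$, together with a suitable multiplier, always form a $2\epsilon$-solution in the sense of Chen et al. (2021). The algorithm does not need to compute this multiplier.

**Remark 2.** Definition 1 has the following properties.

(a) Every local minimizer of $\Psi$ is $(0,r,0)$-stationary for every $r>0$.

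(b) Let $\bar x$ be a limit of $(\epsilon,r,\eta)$-stationary points with $\epsilon,r,\eta\to0$. Then $0\in\partial\Psi(\bar x)$. If $M$ is $C^2$ near $\bar x$, then $\nabla^2M(\bar x)\succeq0$.

(c) If $h=0$, $\epsilon\le Lr$ and $x$ is $(\epsilon,r,\eta)$-stationary, then some $H\in\mathcal H_{3r}(F;x)$ satisfies $H\succeq-\eta I$.

An *active strict saddle* is a critical point with a $C^2$ active manifold along which the function has negative curvature. Davis and Drusvyatskiy (2022) show that the Moreau envelope is $C^2$ near such a point and that its Hessian there has a negative eigenvalue. Part (b) therefore excludes these points.

The condition is not sufficient for local minimality, and a saddle with only one-sided negative curvature can satisfy it. An example is the origin for $-x^2/2$ on $[0,1]$.

## 5 PROOF OF THEOREM 1

**Notation 1.** For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. We write $\nabla f$ for the Jacobian of a vector-valued map $f$. Hessians are set to zero on the null set where they do not exist. We use the following standard facts (Bhatia, 1997; Boucheron et al., 2013).

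- *Gaussian calculus.* For Lipschitz $f:\mathbb R^n\to\mathbb R^n$ and $\xi\sim N(0,I_n)$, integration by parts and the Poincaré inequality give
$$\mathbb E\langle f(\xi),\xi\rangle=\mathbb E\operatorname{tr}\nabla f(\xi),\qquad\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le\mathbb E\|\nabla f(\xi)\|_F^2.$$
- *Hölder's inequality.* For the Schatten norm $\|\cdot\|_{2m}$, we have $\|A_1\cdots A_m\|_F\le\prod_t\|A_t\|_{2m}$.
- *Golden–Thompson inequality.* For symmetric $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

We begin by showing that $E$ bounds the effect of compression.

**Lemma 1.** *After every call Sweep$(x)$, we have $\|g-\nabla F(x)\|\le E$ and $\|\hat x_i-x\|\le E/L$ for all $i$.*

*Proof.* For $i\neq1$, define

$$a_i=\|\hat x_{\pi(i)}-\hat x_i\|,\qquad b_i=\Big\|\tfrac1N\nabla f_i(\hat x_i)+\sum_{\pi(j)=i}\hat g_j-\hat g_i\Big\|.$$

Let $a=\sum_ia_i$ and $b=\sum_ib_i$. Telescoping over the tree gives $\|\hat x_i-\hat x_1\|\le a$ and $\|g-\nabla F(\hat x_1)\|\le La+b$. It therefore suffices to maintain $La+b\le E$, which holds initially.

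Let $\vartheta=1/(600N)$, so that $(1+\vartheta)^N\le2$. Suppose a sweep moves $\hat x_1$ by a distance $d$.

In step 2, the vector compressed for agent $i$ has norm at most $a_i$ plus the movement of $\hat x_{\pi(i)}$. By (3), $\hat x_i$ moves by at most $1+\vartheta$ times that norm. Induction from the root bounds all these norms and movements by $2(d+a)$. Hence the new value of $a$ satisfies $a^+\le2N\vartheta(d+a)$.

In step 3, the vector compressed by agent $i$ has norm at most $b_i+2L(d+a)/N$ plus the movements of its children's vectors $\hat g_j$. Induction from the leaves bounds this norm by $2b+4L(d+a)$. Therefore

$$La^++b^+\le N\vartheta\big(6L(d+a)+2b\big)\le\frac{La+b+Ld}{100}.$$

Comparing with the update of $E$ completes the induction. □

Next, we measure the progress of the first-order steps by the potential $V=\Psi(x)+E^2/L$.

**Lemma 2.** *Each repetition of step 1 of Algorithm 4 satisfies*

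$$\operatorname{dist}(0,\partial\Psi(x^+))\le c,\qquad V^+\le V-\frac{c^2}{21L}.$$

*Proof.* Let $d=\|x^+-x\|$. Optimality gives $2L(x-x^+)-g\in\partial h(x^+)$. Adding $\nabla F(x^+)$ and using Lemma 1 proves the first claim.

Convexity of $h$ and smoothness of $F$ give

$$\Psi(x^+)\le\Psi(x)-\tfrac32Ld^2+Ed\le\Psi(x)-Ld^2+\frac{E^2}{2L}.$$

Moreover $(E^+)^2\le(E^2+L^2d^2)/5000$. Thus $V-V^+\ge0.49(E^2+L^2d^2)/L$. The second claim follows from $c^2\le10(E^2+L^2d^2)$. □

The following lemma supplies the oracle required by the test.

**Lemma 3.** *The gradient $\nabla M(z)=2L(z-P(z))$ is $2L$-Lipschitz. Suppose Prox$(z)$ starts with $E\le Lr$ and $\operatorname{dist}(0,\partial\Psi_z(\hat x_1))\le9Lr$. Then it uses $O(\tau)$ sweeps, ends with $E\le\theta$, and returns a point $x$ with*

$$\operatorname{dist}(0,\partial\Psi_z(x))\le\theta,\qquad\|x-P(z)\|\le\frac\theta L,\qquad\Psi(x)\le M(z)+\frac{\theta^2}{2L}.$$

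*Proof.* The function $\Psi_z$ is $L$-strongly convex, and the formula for $\nabla M$ is the standard one for Moreau envelopes. Put $u=z-z'$ and $v=P(z)-P(z')$. Monotonicity of $\partial\Psi+LI$ gives $2\langle u-v,v\rangle\ge-\|v\|^2$. This is equivalent to $\|u-v\|\le\|u\|$, which proves the Lipschitz bound.

The map $x\mapsto x-(\nabla F(x)+2L(x-z))/(3L)$ is $\frac23$-Lipschitz, and the proximal map is nonexpansive. With $R=\|x-P(z)\|$, we obtain

$$R^+\le\frac23R+\frac E{3L},\qquad\|x^+-x\|\le\frac53R+\frac E{3L}.$$

It follows that $LR^++E^+\le0.7(LR+E)$ and $c\le4(LR+E)$. Initially $LR+E\le10Lr$, by strong convexity. Hence the routine stops after $O(\ln(1/\omega))=O(\tau)$ sweeps, with $E^+\le c\le\theta$.

Optimality of $x^+$ gives $L(x-x^+)+\nabla F(x^+)-g\in\partial\Psi_z(x^+)$. This vector has norm at most $c$. The last two bounds follow from strong convexity and $\Psi\le\Psi_z$. □

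In Lemmas 4–9, $U$ is any function with a 1-Lipschitz gradient. We first smooth it on a small scale. The dimension-dependent constant below affects only the required precision.

**Lemma 4.** *Let $W(y)=\mathbb EU(y+u)$, with $u$ uniform on $[-\sigma,\sigma]^n$. Then $W$ is $C^2$, $|W-U|\le\zeta/6$, and*

$$\nabla^2W(y)=\mathbb E\nabla^2U(y+u),\qquad\|\nabla^2W(y)\|\le1,\qquad\|\nabla^2W(y)-\nabla^2W(y')\|\le\frac{\sqrt n}\sigma\|y-y'\|.$$

*Proof.* Since $\mathbb Eu=0$, we have $|W-U|\le\frac12\mathbb E\|u\|^2=\zeta/6$. The almost-everywhere derivative of the Lipschitz map $\nabla U$ is its weak derivative, which gives the Hessian formula and the norm bound. The last inequality follows from the total variation estimate

$$d_{\rm TV}(u+v,u)\le\frac{\|v\|_1}{2\sigma}\le\frac{\sqrt n\|v\|}{2\sigma},\tag{6}$$

valid for every fixed $v$. □

**Notation 2.** At stage $j$ of the test, define

$$H_i=\nabla^2W(y_i),\qquad S_j=\frac1J\sum_{i\le j}H_i,\qquad X_j=e^{-\tau S_j},\qquad Z_j=\rho^2\|X_j\|_F^2.$$

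Let $\Phi$ be the map defined by (4) with exact gradients, and let $w=\frac\rho2(\Phi(\xi)-\Phi(-\xi))$. In Lemmas 6 and 7, we condition on the history before stage $j$ and omit the index $j$.

To analyze $\Phi$, we need a relative error bound for random matrix products that does not involve $n$.

**Lemma 5.** *Let $Y_1,\dots,Y_m$ be independent symmetric random matrices with $\|Y_t\|\le1$ and $\mathbb EY_t=S$. Let $\Pi=(I-\gamma Y_m)\cdots(I-\gamma Y_1)$. Then*

$$\big(\mathbb E\|\Pi-e^{-\tau S}\|_F^2\big)^{1/2}\le6\gamma\sqrt m\,\|e^{-\tau S}\|_F.$$

*Proof.* Put $B=I-\gamma S$ and $R_t=-\gamma(Y_t-S)B^{-1}$. Then

$$I-\gamma Y_t=B+R_tB,\qquad\mathbb ER_t=0,\qquad\|R_t\|\le4\gamma.$$

Expand $\Pi=\sum_{T\subseteq\{1,\dots,m\}}\Pi_T$, where $\Pi_T$ has the factor $R_tB$ at positions $t\in T$ and $B$ elsewhere.

If $T\ne T'$, then $\langle\Pi_T,\Pi_{T'}\rangle$ is linear in some $R_t$, so its expectation is zero by independence. Hölder's inequality gives

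$$\|\Pi_T\|_F\le(4\gamma)^{|T|}\|B\|_{2m}^m=(4\gamma)^{|T|}\|B^m\|_F.$$

Since $16\gamma^2m\le1$, we obtain

$$\mathbb E\|\Pi-B^m\|_F^2\le\big((1+16\gamma^2)^m-1\big)\|B^m\|_F^2\le32\gamma^2m\|B^m\|_F^2.$$

For $|\lambda|\le1$, the ratio $(1-\gamma\lambda)^m/e^{-\tau\lambda}$ lies in $[1-\gamma^2m,1]$. Thus $\|B^m\|_F\le\|e^{-\tau S}\|_F$ and $\|B^m-e^{-\tau S}\|_F\le\gamma^2m\|e^{-\tau S}\|_F$. The claim follows from $\sqrt{32}+\gamma\sqrt m\le6$. □

The map $\Phi$ is nonlinear, but its Jacobian is almost distributed as such a product.

**Lemma 6.** *With the Jacobian taken with respect to $\xi$,*

$$\mathbb E\|\nabla w-\rho X\|_F^2\le\beta^2Z,\qquad\mathbb E\|w-\rho X\xi\|^2\le\beta^2Z.$$

*Proof.* Let $v_t$ be the exact iterates started at $v_0=\xi$. Each step is $(1+\gamma)$-Lipschitz and fixes zero, so $\|v_t\|\le e^\tau\|\xi\|$.

Given $\xi$ and the earlier draws, $u_t+\alpha v_{t-1}$ has a density. The chain rule therefore applies almost surely and gives

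$$\nabla\Phi(\xi)=\prod_{t=m}^{1}\Big(I-\gamma\mathbf 1_{\{I_t\le j\}}\nabla^2U(y_{I_t}+u_t+\alpha v_{t-1})\Big).\tag{7}$$

At each step, conditionally on everything earlier, maximally couple $(I_t,u_t+\alpha v_{t-1})$ with a pair $(I_t',u_t')$ that has the unshifted uniform law. The conditional law of the primed pair is always the same, so the primed pairs are independent. By (6) and $\mathbb E\|\xi\|\le\sqrt n$, the probability of any disagreement is at most

$$\frac{mn\alpha e^\tau}{2\sigma}=\frac14m\gamma^2e^{-4\tau}.$$

Let $\Pi$ be the product (7) formed from the primed pairs. By Lemma 4, its factors have mean $I-\gamma S$, so Lemma 5 applies to it. Both $\Pi$ and $\nabla\Phi(\xi)$ have Frobenius norm at most $\sqrt ne^\tau\le e^{2\tau}\|X\|_F$. Hence

$$\mathbb E\|\nabla\Phi(\xi)-\Pi\|_F^2\le m\gamma^2\|X\|_F^2.$$

Together with Lemma 5 and (2), this gives $(\mathbb E\|\nabla\Phi(\xi)-X\|_F^2)^{1/2}\le\beta\|X\|_F$. The first claim follows because $\nabla w=\frac\rho2(\nabla\Phi(\xi)+\nabla\Phi(-\xi))$ and $-\xi$ has the same law as $\xi$.

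For fixed $(I_t,u_t)_t$, the map $\xi\mapsto w-\rho X\xi$ is Lipschitz and odd, so it has mean zero. The Poincaré inequality gives the second claim. □

We can now relate the values of $W$ to its Hessian at the next stored point. Define

$$\Gamma(v)=\tfrac12\big(W(v)+W(-v)\big)-W(0),\qquad\text{so that}\qquad|\Gamma(v)|\le\tfrac12\|v\|^2.$$

**Lemma 7.** *For $s$ uniform on $[0,1]$ and independent of $w$,*

$$\mathbb E\big\langle\rho^2X^2,\nabla^2W(\sqrt s\,w)\big\rangle\ge2\,\mathbb E\Gamma(w)-3\beta Z.$$

*Proof.* The law of $w$ is symmetric, so

$$\mathbb E\Gamma(w)=\int_0^1\mathbb E\langle\nabla W(tw)-\nabla W(0),w\rangle\,dt.$$

Lemma 6 gives $\mathbb E\|w\|^2\le(1+\beta)^2Z$. By Cauchy–Schwarz, replacing the last $w$ by $\rho X\xi$ changes the integrand by at most $t(1+\beta)\beta Z$.

Gaussian integration by parts, with $(I_t,u_t)_t$ fixed, gives

$$\mathbb E\langle\nabla W(tw)-\nabla W(0),\rho X\xi\rangle=t\,\mathbb E\operatorname{tr}\big(\rho X\,\nabla^2W(tw)\,\nabla w\big).$$

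Replacing $\nabla w$ by $\rho X$ changes the right side by at most $t\|\rho X\|_F\,\mathbb E\|\nabla w-\rho X\|_F\le t\beta Z$. Thus

$$\mathbb E\Gamma(w)\le\int_0^1t\,\mathbb E\langle\rho^2X^2,\nabla^2W(tw)\rangle\,dt+\tfrac32\beta Z.$$

The substitution $s=t^2$ proves the claim. □

The next lemma accounts for the oracle errors and for the cost of the test.

**Lemma 8.** *The test makes $O(\tau^6)$ queries, all at points of norm at most 2. Whenever $\tilde w$ is computed, $\|\tilde w-w\|\le\beta\zeta/n$. Every returned point $v$ satisfies $U(v)\le U(0)-\zeta$. If a stage neither aborts nor returns, then $\Gamma(w)\ge-4\zeta$.*

*Proof.* There are at most $J(4m+2\ell)=O(\tau^6)$ queries.

In each step of (4), the distance between the exact and the computed iterate is multiplied by at most $1+\gamma$ and then increased by at most $2\gamma\omega/\alpha$. It therefore never exceeds $2\tau e^\tau\omega/\alpha=\beta\zeta/n$. Since $\rho\le1$, the same bound holds for $\|\tilde w-w\|$.

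Stored points have norm at most $1/2$, and $\|u_t\|\le\sqrt\zeta\le1/2$. The computed iterates satisfy $\alpha\|v_t\|\le\alpha(e^\tau\sqrt{20Jn}+1)\le1$. This bounds the query points.

The sum in step 4 differs from $U(v)-U(0)$ by at most $\|v\|^2/(2\ell)+\omega\|v\|\le\zeta$. This proves the claim about returned points.

If the stage neither aborts nor returns, then $\frac12(U(\tilde w)+U(-\tilde w))-U(0)\ge-3\zeta$. By Lemma 4, $\Gamma(\tilde w)\ge-3\zeta-\zeta/3$. Since $\Gamma$ is 1-Lipschitz on the unit ball, $\Gamma(w)\ge-4\zeta$. □

With these estimates, we show that the test finds a descent point when the second-order condition fails.

**Lemma 9.** *Suppose every $H\in\mathcal H_1(U;0)$ has $\lambda_{\min}(H)<-\ln(10n)/(2\tau)$. Then the test returns a point with probability at least $1/2$.*

*Proof.* Say that a stage *halts* if it aborts or returns. For the analysis, define $y_{j+1}=\sqrt s\,\tilde w$ also at a halting stage, with $\tilde w=w$ if the abort occurs in step 1.

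Let $\iota$ be the first index $j$ such that $j=J$, or $Z_j>\bar Z$, or stage $j-1$ halted. Write $\mathbb E_j$ for expectation given the history before stage $j$. Let $p_j$ be the conditional probability that stage $j$ halts.

*Growth of $Z_j$.* Work on the event $\{\iota>j\}$, where $Z_j\le\bar Z$. The Golden–Thompson inequality and the bound $e^{-t}\le1-t+t^2$ for $|t|\le1$ give

$$Z_{j+1}\le Z_j-\frac{2\tau}J\langle\rho^2X_j^2,H_{j+1}\rangle+\frac{4\tau^2}{J^2}\bar Z.\tag{8}$$

Lemmas 4 and 8 give $\|H_{j+1}-\nabla^2W(\sqrt s\,w)\|\le\beta$. Hence, by Lemma 7,

$$\mathbb E_j\langle\rho^2X_j^2,H_{j+1}\rangle\ge2\,\mathbb E_j\Gamma(w)-4\beta\bar Z.\tag{9}$$

The Gaussian fourth moment satisfies $\mathbb E_j\|\rho X_j\xi\|^4\le3Z_j^2$. Lemmas 6 and 8 and Cauchy–Schwarz then give

$$2\,\mathbb E_j\Gamma(w)\ge-8\zeta-\mathbb E_j\big[\|w\|^2\mathbf 1_{\rm halt}\big]\ge-8\zeta-2\beta^2\bar Z-2\sqrt{3p_j}\,\bar Z.\tag{10}$$

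Combining (8)–(10) with $\zeta=\beta\bar Z$, we get

$$\mathbb E_j[Z_{j+1}-Z_j]\le\left(\frac{26\tau\beta}J+\frac{4\sqrt3\,\tau}J\sqrt{p_j}+\frac{4\tau^2}{J^2}\right)\bar Z.$$

At most one stage halts, so $\sum_j\mathbb E[\mathbf 1_{\{\iota>j\}}p_j]\le1$. By Cauchy–Schwarz, $\sum_j\mathbb E[\mathbf 1_{\{\iota>j\}}\sqrt{p_j}]\le\sqrt J$. Since $Z_0=\bar Z/10$, summing over $j$ gives

$$\mathbb EZ_\iota\le\left(\frac1{10}+26\tau\beta+\frac{4\sqrt3\,\tau}{\sqrt J}+\frac{4\tau^2}J\right)\bar Z\le0.23\,\bar Z.$$

By Markov's inequality, $\Pr(Z_\iota>\bar Z)\le0.23$.

*Aborts.* By Lemma 8, an abort at stage $j<\iota$ requires one of the events

$$\|\xi\|^2>20Jn,\qquad\|w-\rho X_j\xi\|>\tfrac18,\qquad\|\rho X_j\xi\|>\tfrac14.$$

The first two have conditional probabilities at most $1/(20J)$ and $64\beta^2\bar Z\le\beta^2$.

For the third, $\|\rho X_j\xi\|^2/Z_j$ is a convex combination of squared standard normal variables. Jensen's inequality gives $\mathbb E_j\exp(\|\rho X_j\xi\|^2/(4Z_j))\le\sqrt2$. The third event thus has probability at most $\sqrt2e^{-1/(64\bar Z)}=\sqrt2/(16J)$.

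Summing over stages, the probability of an abort at a stage $j<\iota$ is at most

$$\frac1{20}+J\beta^2+\frac{\sqrt2}{16}\le0.18.$$

*The remaining case.* Suppose that $Z_\iota\le\bar Z$, that no stage $j<\iota$ aborts, and that the test returns nothing. Then all $J$ stages are completed and $Z_J\le\bar Z=10n\rho^2$. Therefore

$$e^{-2\tau\lambda_{\min}(S_J)}\le\operatorname{tr}e^{-2\tau S_J}\le10n.$$

On the other hand, each cube $y_i+[-\sigma,\sigma]^n$ lies in the unit ball. By Lemma 4, each $H_i$ belongs to $\mathcal H_1(U;0)$, and so does their average $S_J$. This contradicts the hypothesis.

Hence the test returns nothing with probability at most $0.23+0.18<1/2$. □

*Proof of Theorem 1.* By Lemma 2, every $x^k$ satisfies $\operatorname{dist}(0,\partial\Psi(x^k))\le\epsilon$, and $E\le\epsilon$ when $x^k$ is reached.

We first check the calls to Prox. By Lemma 8, every argument $z$ in epoch $k$ lies within $2r$ of $x^k$. The first call of the epoch starts with

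$$\operatorname{dist}(0,\partial\Psi_z(x^k))\le\epsilon+4Lr\le5Lr.$$

Successive arguments differ by at most $4r$. So every later call starts with residual at most $\theta+8Lr\le9Lr$ and with $E\le\theta$. Lemma 3 thus applies to all calls, by induction. It shows that $\nabla U$ is 1-Lipschitz and that each oracle answer has error at most $\theta/(Lr)=\omega$. One run of Test therefore costs $O(\tau^7)$ sweeps.

Next, we count epochs and first-order steps. Suppose a test returns $y$, and put $z=x^k+ry$. Lemma 8 gives

$$M(z)\le M(x^k)-2\zeta Lr^2\le\Psi(x^k)-2\zeta Lr^2.$$

By Lemma 3 and $\omega^2\le\zeta/2$, the next epoch starts with

$$V\le M(z)+\frac{3\theta^2}{2L}\le\Psi(x^k)-\zeta Lr^2.$$

So each successful test lowers $V$ by at least $\zeta Lr^2$. By Lemma 2, no first-order step raises $V$, and each such step except the last of its epoch lowers $V$ by at least $\epsilon^2/(21L)$.

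At the start of the first epoch, $V-\inf\Psi\le\Delta+\min\{\epsilon^2/L,\zeta Lr^2\}$. Hence there are at most

$$2+\frac\Delta{\zeta Lr^2}=O(K)$$

epochs and $O(L\Delta/\epsilon^2+K)$ first-order steps.

Each epoch runs Test $O(\ln(K/p))$ times, so the tests use $O(K\tau^7\ln(K/p))$ sweeps in total. Initialization uses $O(\tau+\ln(2+G/\epsilon))$ sweeps. Before the final sweeps we have $E\le Lr$, and Lemma 3 with strong convexity gives $\|\hat x_1-x^k\|\le6r$. The final sweeps therefore number $O(\ln(NLr/\epsilon))$.

Multiplying the total by $2Dq=O(D\delta^{-1}\ln N)$ gives (5). Each sweep uses one gradient per agent and at most one proximal step. Lemma 1 gives the bound on the local copies.

Finally, condition on the history up to $x^k$, and suppose $x^k$ is not $(\epsilon,r,\eta)$-stationary. Since $\mathcal H_1(U;0)=\mathcal H_r(M;x^k)/(2L)$, every $H\in\mathcal H_1(U;0)$ satisfies

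$$\lambda_{\min}(H)<-\frac\eta{2L}\le-\frac{\ln(10n)}{2\tau}.$$

Lemma 9 applies to each run, conditionally on the previous runs. Thus $x^k$ is output with conditional probability at most $p/(2k^2)$. The sum over $k$ is less than $p$. □

*Proof of Corollary 1.* The conditions $\epsilon\le Lr$ and $\eta\le L$ hold for small $\epsilon$. With the other quantities fixed, $\tau=O(\epsilon^{-1/9})$ and $K=O(\epsilon^{-10/9}\ln(1/\epsilon))$. The last two terms in the bracket of (5) are then $O(\epsilon^{-17/9}\ln^2(1/\epsilon))=o(\epsilon^{-2})$. □

## 6 PROOF OF REMARKS 1 AND 2

*Proof of Remark 1.* Let $A$ be the incidence operator of the graph, and let $\lambda_2$ be the smallest nonzero eigenvalue of $A^TA$. Write $\hat x=(\hat x_1,\dots,\hat x_N)$ and $f(\hat x)=\frac1N\sum_if_i(\hat x_i)$, and let $h$ act on the first block. An $\epsilon$-solution of Chen et al. (2021) is a pair $(\hat x,y)$ such that

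$$\frac{L^2}{N\lambda_2}\|A\hat x\|^2\le\epsilon^2,\qquad N\|\nu\|^2\le\epsilon^2\ \text{ for some }\nu\in\nabla f(\hat x)+A^Ty+\partial h(\hat x).$$

A connected graph satisfies $\|A\|^2\le N$ and $\lambda_2\ge N^{-2}$. By Theorem 1, $\|A\hat x\|^2\le N\sum_i\|\hat x_i-x\|^2\le\epsilon^2/(L^2N^2)$. This gives the first inequality.

For the second, recall that $\hat x_1=x$. Choose $v\in\partial h(x)$ with $\|\nabla F(x)+v\|\le\epsilon$, and let $\bar\nu=\frac1N\sum_i\nabla f_i(\hat x_i)+v$. Then $\|\bar\nu\|\le2\epsilon$. The range of $A^T$ consists of all vectors whose blocks sum to zero. Hence some $y$ makes every block of $\nu$ equal to $\bar\nu/N$, and then $N\|\nu\|^2=\|\bar\nu\|^2\le4\epsilon^2$. □

*Proof of Remark 2.* (a) A local minimizer $x$ satisfies $0\in\partial\Psi(x)$ and $P(x)=x$. Since $P$ is continuous, $M(z)\ge\Psi(P(z))\ge\Psi(x)=M(x)$ on a closed ball around $x$ of some radius at most $r/2$.

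Fix $b>0$, and let $M'$ be the average of $M$ over a sufficiently small cube, as in Lemma 4. By uniform approximation, $M'+b\|\cdot-x\|^2$ attains its minimum over that ball at an interior point $y$. There $\nabla^2M'(y)\succeq-2bI$ and $\nabla^2M'(y)\in\mathcal H_r(M;x)$. Let $b\to0$ and use compactness of $\mathcal H_r(M;x)$.

(b) The graph of $\partial\Psi=\nabla F+\partial h$ is closed, so $0\in\partial\Psi(\bar x)$. If $\nabla^2M$ is continuous near $\bar x$, the matrices $H$ in Definition 1 converge to $\nabla^2M(\bar x)$. This limit is positive semidefinite.

(c) When $h=0$, the map $P$ is the inverse of the bi-Lipschitz map $I+\nabla F/(2L)$. If $\nabla M$ is differentiable at $z$, then $P$ is differentiable there with an invertible derivative. Hence $H=\nabla^2F(P(z))$ exists, and

$$\nabla^2M(z)=H\Big(I+\frac H{2L}\Big)^{-1}\preceq H.$$

For $\|z-x\|\le r$, strong convexity of $\Psi_z$ gives $\|P(z)-x\|\le(\epsilon+2Lr)/L\le3r$. Taking convex combinations and limits, every matrix in $\mathcal H_r(M;x)$ is dominated by one in $\mathcal H_{3r}(F;x)$. □

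## References

Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. In *NeurIPS*, 2018.

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

D. Avdiukhin and G. Yaroslavtsev. Escaping saddle points with compressed SGD. In *NeurIPS*, 2021.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Chen, J. Zhang, L. Shen, P. Zhao, and Z.-Q. Luo. Communication efficient primal-dual algorithm for nonconvex nonsmooth distributed optimization. In *AISTATS*, 2021.

S. Chen, Z. Li, and Y. Chi. Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression. In *AISTATS*, 2024.

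A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

D. Davis, M. Díaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. *SIAM Journal on Optimization*, 2022.

D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 2022.

A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

J. Guan and A. M.-C. So. Preprint on Goldstein approximate second-order stationary points. Cited from memory; no result from it is used here.

J.-B. Hiriart-Urruty, J.-J. Strodiot, and V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. *Applied Mathematics and Optimization*, 1984.

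X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.

R. Islamov, Y. Gao, and S. U. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

A. Koloskova, S. U. Stich, and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. In *ICML*, 2019.

K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 2005.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789, 2026.

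W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. In *NeurIPS*, 2023.

Y. Yan, J. Chen, P.-Y. Chen, X. Cui, S. Lu, and Y. Xu. Compressed decentralized proximal stochastic gradient method for nonconvex composite problems with heterogeneous data. arXiv:2302.14252, 2023.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *ICML*, 2020.

S. Zhang, N. Xiao, and X. Liu. Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization. arXiv:2607.01755, 2026.

H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. In *NeurIPS*, 2022.
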